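# Stable Roots: Pointwise Density Bounds for Implicit-Euler Sampling of Exact Flow-Matching Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow policy should place its mass on several narrow modes and almost none between them. Explicit Euler steps leak mass into the gaps even when the velocity field is exact. We prove that implicit steps, with a suitable choice of root, control this leak at every point. Let $\mu$ be any centered law on $\mathbb R^d$ with second moment $V<\infty$. Apply implicit Euler to its exact flow-matching field on a geometric grid, from a slightly narrowed Gaussian down to noise level $\sigma$. At each step, take a stable root whose proximal energy is no greater than that of the explicit predictor. For $0<\varepsilon\le d$, after $O\big(\frac d\varepsilon\log^2(2+\frac{V}{\varepsilon\sigma^2})\big)$ steps the output density is everywhere at most $e^\varepsilon$ times that of $\mu*\mathcal N(0,\sigma^2I)$. No smoothness is assumed, and the step equations may have many roots. The rate is sharp for this scheme at small noise levels and step sizes. For two modes $2M$ widths apart, constant accuracy in this sense takes $O(\log^2M)$ implicit steps and $\Omega(M^4)$ explicit Euler steps. The bound extends to a dithered finite-tolerance solver with polynomially many evaluations, and to maximum-entropy policies with Lipschitz action values.

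## 1 Introduction

Maximum-entropy reinforcement learning asks for actions drawn from $\pi^\star\propto\exp(Q^\star/\alpha)$. In precision tasks this law has narrow modes separated by regions of failure. A flow can represent it, but must be integrated in finitely many steps. Ageev et al. (2026) proposed DEFlow, which uses implicit Euler steps, and reported better coverage of goals under tight tolerances. Their analysis exhibits errors of the explicit scheme and derives the density of the implicit one. It leaves open whether implicit Euler samples a multimodal target accurately, and whether it has a provable advantage there.

Classical stability theory concerns contracting fields. Between two modes, however, the exact field is strongly expanding, and the implicit equation can have several roots. Existing analyses of implicit samplers typically exclude this by restricting the step size. DEFlow discourages it with a Jacobian penalty.

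We show that multiple roots are useful. A sampler that accepts only stable roots jumps across deep valleys of the target. Stability also fixes the sign of each Jacobian eigenvalue, so that the entropy gained in a step pays for the energy lost, up to a second-order error that is independent of the target. This yields a bound on the max-divergence
$$D_\infty(\hat\pi\|\pi)=\operatorname{ess\,sup}\log(\hat\pi/\pi).$$
If $D_\infty\le\varepsilon$, then $\mathrm{KL}(\hat\pi\|\pi)$ and the Rényi divergences of all orders are at most $\varepsilon$, and every set $E$ satisfies
$$\pi(E)-\varepsilon\le\hat\pi(E)\le e^\varepsilon\pi(E).$$
The first inequality expresses diversity, and the second expresses precision.

The paper makes three contributions.

- **Pointwise convergence without smoothness.** For every target with a finite second moment, implicit Euler with the exact field and the grid, base law and root rule of Section 4.1 converges in $D_\infty$ to the smoothed target. The discretization error is $O(dL^2/T)$ for $T\ge2L$ steps, where $L\ge1$ is the logarithmic range of noise levels (Theorem 1). This order is attained for small steps and small noise (Theorem 3).
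- **A separation from explicit Euler.** On the two-mode family studied by Ageev et al., the gap in step count is superpolynomial. With a fixed number of steps and globally minimizing roots, the implicit reverse KL stays bounded as the modes narrow, while the worst-case explicit one grows polynomially (Proposition 1 and Theorem 4).
- **Finite solves and policies.** Local descent followed by a small dither preserves the bound, and tolerates inverse-polynomial uniform errors in the field and its Jacobian (Theorem 2). For Lipschitz $Q^\star$ and exact fields, we obtain a policy bounded everywhere by $e^\varepsilon\pi^\star$ (Corollary 1).

## 2 Background and Related Work

### 2.1 Maximum-Entropy Reinforcement Learning

The maximum-entropy return $J(\pi)$ is the expected sum of rewards plus $\alpha$ times policy entropies, discounted by $\gamma\in(0,1)$. Its maximizer is $\pi^\star(a\mid s)=\exp((Q^\star(s,a)-\mathcal V^\star(s))/\alpha)$, where $Q^\star$ and $\mathcal V^\star$ are the soft-optimal values (Haarnoja et al., 2017). Up to an additive constant, the soft actor–critic loss at a state is $\alpha$ times the reverse KL divergence to the Boltzmann law of the critic (Haarnoja et al., 2018). The relevant divergences therefore have the sampler as their first argument.

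### 2.2 Flow and Diffusion Samplers

Most guarantees for general targets use forward KL or total variation. Benton et al. (2024) obtain a nearly $d$-linear forward KL bound for a stochastic sampler. Li et al. (2024) obtain a total variation rate $\tilde O(d/T)$ for an explicit deterministic sampler. Later algorithms improve the dependence on accuracy (Chen et al., 2026) and on dimension (see the account in Gao and Jiao, 2026). Neither metric controls the reverse KL or the relative probability of rare failures.

Liu et al. (2026) prove Rényi bounds for a stochastic sampler, assuming a sub-Gaussian target and Lipschitz scores. Their step count grows cubically with the order. Max-divergence guarantees are known for log-concave sampling (Mangoubi and Vishnoi, 2022). To our knowledge, Theorem 1 is the first convergence bound on $D_\infty(\hat\pi\|\pi)$ for a deterministic flow discretization with a general target.

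The closest work is Zhao et al. (2026). They show that explicit Euler amplifies the density in cavities exponentially, and they prove a step-count barrier for two modes. Their Theorem 3 is a one-step density-ratio identity for the explicit scheme. It contains the predictor inequality (8) below, which we rederive.

### 2.3 Implicit Models and Proximal Steps

Implicit normalizing flows impose Lipschitz constraints that make the root unique (Lu et al., 2021). Wibisono (2019) analyzes implicit Langevin steps under smoothness and isoperimetry. Fang et al. (2025) discretize the reverse diffusion implicitly and bound the forward KL. They assume Lipschitz gradients and Hessians of the log-densities, and steps below the inverse of the gradient Lipschitz constant.

We use an observation of Ageev et al. (2026, Appendix A.3): every deterministic choice of roots defines an injective map, so change of variables applies without uniqueness. Our corrected energy is in the spirit of backward error analysis (Hairer et al., 2006).

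## 3 The Finite-Step Leakage Problem

Let $X\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ be independent. The exact flow-matching field (Lipman et al., 2023) is
$$v(a,t)=\mathbb E[X-Z\mid(1-t)Z+tX=a].$$
Throughout, $\mathbb EX=0$ and $V=\mathbb E|X|^2<\infty$. Centering is only a translation, and the mean can be read from the field as $v(0,0)$.

**Normalized coordinates.** For a grid $0\le t_0<\dots<t_T<1$, put $\lambda_k=t_k/(1-t_k)$ and $y_k=a_k/(1-t_k)$. The variable $\lambda_kX+Z$ has density $p_k=(2\pi)^{-d/2}e^{-u_k}$, where
$$u_k(y)=-\log\mathbb E\,e^{-|y-\lambda_kX|^2/2}\ge0. \tag{1}$$
This function is smooth for every $\mu$. Write $\mathbb E_y$ for expectation given $\lambda_kX+Z=y$. Then
$$g_k:=\nabla u_k=\mathbb E_yZ,\qquad C_k:=I-\nabla^2u_k=\operatorname{Cov}_yZ,\qquad |g_k|^2+\operatorname{tr}C_k\le2u_k. \tag{2}$$
The inequality follows from $\mathbb E_ye^{|Z|^2/2}=e^{u_k(y)}$ and Jensen's inequality. In terms of the field, $g_k(y)=a-t_kv(a,t_k)$ at $a=(1-t_k)y$.

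**The two integrators.** Implicit Euler solves $a_k=a_{k-1}+(t_k-t_{k-1})v(a_k,t_k)$. Substitute $a_k=t_k\mathbb E_{y_k}X+(1-t_k)g_k$ and $v=\mathbb E_{y_k}X-g_k$. With $\theta_k=1-\lambda_{k-1}/\lambda_k$, the step becomes
$$y_{k-1}=H_k(y_k),\qquad H_k(y)=(1-\theta_k)y+\theta_kg_k(y),\qquad A_k:=DH_k=I-\theta_kC_k\preceq I. \tag{3}$$
The matrix $A_k$ is a positive multiple of the matrix $I-\Delta t\,J_k$ in DEFlow's density formula, where $J_k=D_av(a_k,t_k)$. Explicit Euler becomes
$$y_k=y_{k-1}+(\lambda_k-\lambda_{k-1})\mathbb E_{y_{k-1}}X,$$
with the posterior taken at level $k-1$.

Both schemes stop at $\lambda_T=1/\sigma$ and return $\hat X=a_T/t_T=\sigma y_T$. We write $\hat\pi$ for its law and $q_k$ for the density of $y_k$. The target is $\pi_\sigma=\mu*\mathcal N(0,\sigma^2I)$. Divergences between $\hat\pi$ and $\pi_\sigma$ equal those between $q_T$ and $p_T$.

**Two modes already cause leakage.**

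**Proposition 1.** *Let $d=1$, $\mu=\frac12(\delta_{-m}+\delta_m)$ and $M=m/\sigma$.*

*(a) For every $R\ge\sigma$ and every $T$-step grid with $t_0=0$, there is $m\le R$ such that explicit Euler from $\mathcal N(0,1)$ has*
$$\mathrm{KL}(\hat\pi\|\pi_\sigma)\ge\tfrac13\Big(\tfrac18(4R/\sigma)^{1/T}-2\Big)_+^2-\log2 .$$

*(b) On every grid, explicit Euler from $y_0\sim\mathcal N(0,s^2)$ with $0<s\le1$ has $D_\infty(\hat\pi\|\pi_\sigma)\ge M^4/(8T+4M^2)$.*

*(c) There are absolute constants $c,M_0>0$ with the following property. If $M\ge M_0$, and $\hat\pi$ is a $\Gamma$-Lipschitz image of a standard Gaussian vector with $\chi^2(\hat\pi\|\pi_\sigma)\le1/4$, then $\Gamma\ge c\,m\,e^{M^2/16}$.*

The proof is in Appendix A.1. Part (b) is a density version of Proposition 1 of Zhao et al. (2026). Part (c) uses the isoperimetric argument of Salmona et al. (2022).

Part (c) also applies to learned implicit flows. If $\|\Delta t\,J_k\|\le0.9$ everywhere, which is the threshold in DEFlow's penalty, then the rollout is $10^T$-Lipschitz. For fixed $m$ and small $\sigma$, it needs $\Omega(M^2)$ steps to reach $\chi^2\le1/4$. We therefore allow steps that are far from contractive.

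## 4 Method

### 4.1 Implicit Sampling with Root Selection

When $\lambda_{k-1}>0$, put $r_k=\lambda_k/\lambda_{k-1}$ and define the proximal energy
$$\Psi_k(y)=u_k(y)+\frac{|y-r_ky_{k-1}|^2}{2(r_k-1)}.$$
It satisfies
$$\theta_k\nabla\Psi_k=H_k-y_{k-1},\qquad\theta_k\nabla^2\Psi_k=A_k. \tag{4}$$
The roots of (3) are thus the critical points of $\Psi_k$.

**Grid and base law.** Fix $h>0$ and set
$$r=e^h,\qquad\theta=1-1/r,\qquad\lambda_k=r^{k-T}/\sigma,\qquad y_0=z/\sqrt r,\quad z\sim\mathcal N(0,I). \tag{5}$$
The *predictor* is the explicit step $\tilde y_k=ry_{k-1}-(r-1)g_{k-1}(y_{k-1})$ for $k\ge2$. For the first step it is $\tilde y_1=y_0$.

**Admissible roots.** A root $y_k$ of (3) is *admissible* if
$$A_k(y_k)\succeq0\quad\text{(stability)},\qquad\Psi_k(y_k)\le\Psi_k(\tilde y_k)\quad\text{(descent)}.$$
An *admissible rule* consists of Borel maps $\mathcal R_k:y_{k-1}\mapsto y_k$ that select admissible roots.

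Such rules exist. Since $\Psi_k$ is continuous and coercive, one may take its lexicographically first global minimizer. Any local minimizer whose value is no greater than the predictor's also qualifies.

In the two-mode example, $A_k(0)=1-\theta\lambda_k^2m^2$. Once this number is negative, an admissible step never lands in a neighborhood of the midpoint. The sampler is then discontinuous, so Proposition 1(c) does not apply.

### 4.2 Pointwise Domination

Define
$$\kappa=\tfrac12r(r+1),\qquad\delta=\kappa-1-\log\kappa .$$
For $h\le1/2$ we have $\kappa\le e^{2h}<3$, and hence $\delta\le e^{2h}-1-2h\le3h^2$.

**Theorem 1.** *Let $\mu$ be centered with $V<\infty$. For any $\sigma,h>0$ and $T\ge1$, run implicit Euler with the exact field, the choices (5), and any admissible rule. The output has a density satisfying*
$$\hat\pi(x)\le e^{\varepsilon_T}\pi_\sigma(x)\quad\text{for all }x,\qquad\varepsilon_T=\frac{\lambda_1^2V}{2}+\frac{dh}{2}+Td\,\delta. \tag{6}$$
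*In particular, for $0<\varepsilon\le d$, we have $D_\infty(\hat\pi\|\pi_\sigma)\le\varepsilon$ whenever*
$$L\ge\max\Big\{1,\ \tfrac12\log\frac{3V}{\varepsilon\sigma^2}\Big\},\qquad T\ge\frac{7dL^2}{\varepsilon},\qquad h=\frac LT. \tag{7}$$
*Moreover, every seed $z$ satisfies $\operatorname{dist}(\hat X,\operatorname{supp}\mu)^2\le\sigma^2(|z|^2+\lambda_1^2V+2\kappa dT)$.*

**Proof.** For $k\ge1$, define the corrected energies
$$\Phi_k=u_k+\tfrac{r-1}2|g_k|^2,\qquad F_k=\Phi_k+\tfrac{r^2-1}2\operatorname{tr}C_k=\Phi_k+\kappa\operatorname{tr}(I-A_k).$$
Set $F_0(y)=\frac r2|y|^2+\frac12\lambda_1^2V$.

*Step 1: energy.* Let $k\ge2$. Under the level-$(k-1)$ posterior at $y_{k-1}$, write $y_{k-1}-\lambda_{k-1}X=g+W$, where $g=g_{k-1}(y_{k-1})$ and $W$ is centered. Then $\tilde y_k-\lambda_kX=g+rW$. By Jensen's inequality,
$$\begin{aligned}u_k(\tilde y_k)&=u_{k-1}(y_{k-1})-\log\mathbb E_{y_{k-1}}e^{(|g+W|^2-|g+rW|^2)/2}\\&\le u_{k-1}(y_{k-1})+\tfrac{r^2-1}{2}\operatorname{tr}C_{k-1}(y_{k-1}).\end{aligned} \tag{8}$$
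The quadratic part of $\Psi_k(\tilde y_k)$ equals $\frac{r-1}2|g|^2$. Hence $\Psi_k(\tilde y_k)\le F_{k-1}(y_{k-1})$. This also holds for $k=1$, since Jensen's inequality in (1) gives $u_1(y_0)\le\frac12|y_0|^2+\frac12\lambda_1^2V$.

At a root, $y_k-ry_{k-1}=-(r-1)g_k(y_k)$. The descent condition therefore gives
$$\Phi_k(y_k)=\Psi_k(y_k)\le\Psi_k(\tilde y_k)\le F_{k-1}(y_{k-1}). \tag{9}$$

*Step 2: volume.* The image of $\mathcal R_k$ is the Borel set $\mathcal I_k=\{y:\mathcal R_k(H_k(y))=y\}$. The smooth map $H_k$ is a bijection from $\mathcal I_k$ onto $\mathbb R^d$. The area formula, which needs no nondegeneracy, gives
$$q_k(y)=\mathbf 1_{\mathcal I_k}(y)\,q_{k-1}(H_k(y))\det A_k(y). \tag{10}$$
Here stability has removed the absolute value. From $\kappa b\le e^{\kappa b-1}$ we obtain
$$b\le\exp\big(\delta-\kappa(1-b)\big). \tag{11}$$
On $\mathcal I_k$ all eigenvalues of $A_k$ are nonnegative, so we may multiply (11) over them:
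$$\det A_k\le\exp\big(d\delta-\kappa\operatorname{tr}(I-A_k)\big). \tag{12}$$

*Step 3: induction.* We claim that, everywhere,
$$q_k\le(2\pi)^{-d/2}e^{c_k-F_k},\qquad c_k=\tfrac12\lambda_1^2V+\tfrac12dh+kd\delta. \tag{13}$$
For $k=0$ this is an equality. Suppose it holds for $k-1$. Outside $\mathcal I_k$ we have $q_k=0$. For $y\in\mathcal I_k$, equations (9), (10) and (12) give
$$(2\pi)^{d/2}q_k(y)\le e^{c_{k-1}-\Phi_k(y)}\,e^{d\delta-\kappa\operatorname{tr}(I-A_k(y))}=e^{c_k-F_k(y)} .$$
This proves (13). Since $F_T\ge u_T$, (6) follows.

Under (7), we have $h\le1/7$ and $\frac12\lambda_1^2V\le e^{2h}\varepsilon/6\le\varepsilon/2$. The remaining terms of $\varepsilon_T$ total at most $\frac72dL^2/T\le\varepsilon/2$.

Finally, (9) and stability give $F_k(y_k)\le F_{k-1}(y_{k-1})+\kappa d$. Sum over $k$ and use $F_T(y)\ge u_T(y)\ge\frac12\operatorname{dist}(y,\lambda_T\operatorname{supp}\mu)^2$. ∎

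The proof shows where the integrators differ. By (8), a posterior variance $c$ costs at most about $hc$ in energy. An explicit step earns about $\log(1+hc)$ in entropy, which falls arbitrarily far short when $c$ is large. A stable implicit step earns about $-\log(1-hc)$, and its shortfall is at most $\delta$.

For two modes, $V=m^2$, so Theorem 1 needs $O(\log^2M)$ steps at constant accuracy. Explicit Euler needs $\Omega(M^4)$ by Proposition 1(b).

The theorem also applies when $T\ll d$. If $V/(d\sigma^2)$ is bounded, any fixed error per coordinate is reached in a number of steps independent of $d$.

### 4.3 A Finite-Tolerance Solver

An inexact solver need not define an injective map, so (10) does not apply to it. Ageev et al. leave the likelihood of their finite-iteration sampler open. We give a solver for which the pointwise bound can be proved. It combines standard gradient and negative-curvature steps (see Carmon et al., 2018) with a dither.

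Given $\omega\in(0,1]$, set
$$B=\frac{2d}\omega+\frac{\lambda_1^2V}2+5dT,\quad\Lambda=100B^{3/2},\quad\beta=\frac{\omega}{64dT},\quad\tau=\frac{\beta^2}\Lambda,\quad\eta=\frac{\beta^2\tau}{10}.$$
At a query $(k,y)$, a Borel oracle returns a vector $\hat g$ and a symmetric matrix $\hat C$. We assume
$$|\hat g-g_k(y)|\le\eta\quad\text{and}\quad\|\hat C-C_k(y)\|\le\eta\qquad\text{whenever }u_k(y)\le B. \tag{14}$$

**Algorithm 1.** Draw $z\sim\mathcal N(0,I)$ conditioned on $|z|^2\le4d/\omega$, and put $y_0=z/\sqrt r$. For $k=1,\dots,T$:

1. Initialize $y$ at the predictor, computed with the oracle.
2. Query $(k,y)$. Form $\hat e=(1-\theta)y+\theta\hat g-y_{k-1}$ and $\hat A=I-\theta\hat C$.
3. If $|\hat e|>4\eta$, replace $y$ by $y-\hat e$ and return to line 2.
4. If $\hat A$ has a unit eigenvector $n$ with eigenvalue below $-2\beta$, replace $y$ by $y+(\beta/\Lambda)n$ and return to line 2.
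5. Set $y_k=y+\tau\xi_k$, where $\xi_k$ is independent and uniform on the unit ball.

Return $\sigma y_T$.

**Theorem 2.** *Let $\mu$ be centered with $V<\infty$. Use the grid (5) with $h\le1/2$, and assume (14). Algorithm 1 makes at most $T(2+B/(4\eta^2))$ oracle calls, and its output satisfies $\hat\pi\le e^{\varepsilon_T+\omega}\pi_\sigma$ everywhere.*

The proof is in Appendix B. Take $\omega=\varepsilon\le1$ and the smallest parameters allowed by (7). Then both the number of calls and $1/\eta$ are polynomial in $d$, $1/\varepsilon$ and $\log(2+V/\sigma^2)$. The two-mode separation therefore persists when evaluations of the field and its Jacobian are counted.

### 4.4 Maximum-Entropy Policies

Let the action space be $(-1,1)^d$. Let $\mu_s$ be the law whose image under coordinatewise $\tanh$ is $\pi^\star(\cdot\mid s)$. Define a policy by running the sampler on the centered version of $\mu_s$, restoring the mean, and applying $\tanh$. Use an admissible rule that is jointly measurable in the state, such as the global-minimizer rule.

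**Corollary 1.** *Suppose rewards are bounded and every $Q^\star(s,\cdot)$ is $G$-Lipschitz. For $0<\varepsilon\le d$, there is a state-independent grid with*
$$T=\Big\lceil\frac{32d}{\varepsilon}\log^2\frac{10d(1+G/\alpha)}{\varepsilon}\Big\rceil$$
*steps on which the exact-field policy satisfies $\hat\pi(a\mid s)\le e^\varepsilon\pi^\star(a\mid s)$ for all $s,a$. Consequently,*
$$J(\pi^\star)-J(\hat\pi)\le\frac{\alpha\varepsilon}{1-\gamma},\qquad\mathbb P_{\hat\pi}(E)\le e^{n\varepsilon}\,\mathbb P_{\pi^\star}(E)$$
*for every event $E$ determined by the first $n$ transitions.*

The comparison here is with $\pi^\star$ itself, without smoothing. The sharpness $G/\alpha$ of the task enters only through a logarithm. The proof is in Appendix A.2.

## 5 Further Results

### 5.1 Sharpness of the Rate

**Theorem 3.** *There is an absolute $h_0>0$ with the following property. Use (5) with $h\le h_0$, and suppose $d\sigma^2\le V\le d/(2\lambda_0^2)$. There is a centered target with second moment $V$ for which all roots are unique and*
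$$D_\infty(\hat\pi\|\pi_\sigma)\ge\frac{d}{33T}\log^2\frac{V}{d\sigma^2}.$$

The proof is in Appendix A.3. Take the smallest $L$ in (7), and suppose $V/(d\sigma^2)\ge3d/\varepsilon$. Then the conditions on $V$ hold, and the lower bound is at least $dL^2/(33T)$ for every $T\ge L/h_0$. In this regime Theorem 1 is sharp for the scheme, including both logarithms.

### 5.2 Finitely Many Modes

**Theorem 4.** *Let $\mu$ be centered and supported on $K$ points, and use the exact field.*

*(a) Suppose all weights are at least $w$. Take any grid with $t_0=0$ and start from $y_0=z$. Let $y_1$ be a global minimizer of $u_1(y)-z\cdot y$, and let each later $y_k$ be a global minimizer of $\Psi_k$, all chosen in a Borel way. These points solve (3), and*
$$D_\infty(\hat\pi\|\pi_\sigma)\le T\Big(\frac d2+\log\frac1w\Big).$$

*(b) Let the weights be arbitrary. Use the grid (5) with $h=L/T$, $L\ge1$ and $T\ge8L^2$, but start from $y_0=z$. Every admissible rule gives*
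$$\mathrm{KL}(\hat\pi\|\pi_\sigma)\le\lambda_1^2V+\frac{7L^2\log K}{T}.$$

The proof is in Appendix A.4. Part (a) is a stability statement: its bound does not vanish, but it is independent of the width and locations of the modes. With four steps on the two-mode family, the implicit reverse KL is below $5$. The worst-case explicit one is at least of order $\sqrt{R/\sigma}$ as $\sigma\to0$, by Proposition 1(a).

Part (b) shows that the discretization error in the actor loss is independent of the dimension.

## 6 Limitations and Costs

**Learning.** The results require the exact field or the uniform accuracy (14). We do not show that training achieves this accuracy. Where the selected root jumps, implicit differentiation can also miss a boundary term in the policy gradient.

**The bound is one-sided.** The output density can vanish on open sets, so the forward KL can be infinite. The bound does not prevent a mode of mass below $\varepsilon$ from being lost.

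**Computation.** The polynomial in Theorem 2 has high degree, and we claim no improvement in query complexity for total variation. Anderson acceleration is covered only when it returns admissible roots. Theorem 4(a) assumes global minimization. Proposition 1 does not constrain samplers with accept–reject steps.

## 7 Conclusion

With the exact field and admissible roots, implicit Euler on a geometric grid converges in max-divergence to any smoothed target with a finite second moment. The step count depends on the mode width only logarithmically, whereas explicit Euler needs polynomially many steps on two modes. This gives a theoretical basis for implicit flow policies. It also suggests that their solvers should test stability and descent, since enforcing uniform contraction forfeits the advantage.

## References

- R. Ageev, H. Tang, R. Miao, J. Li, W. Ding. DEFlow: Deep equilibrium flow maximum-entropy reinforcement learning. arXiv:2610.16597, 2026.
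- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM Journal on Optimization, 2018.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
- Z. Fang, M. Díaz, S. Buchanan, J. Sulam. Beyond scores: Proximal diffusion models. arXiv:2507.08956, 2025.
- Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
- T. Haarnoja, H. Tang, P. Abbeel, S. Levine. Reinforcement learning with deep energy-based policies. ICML, 2017.
- T. Haarnoja, A. Zhou, P. Abbeel, S. Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. ICML, 2018.
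- E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- G. Li, Y. Wei, Y. Chi, Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
- W. Liu, S. Mazuelas, G. Yu, R. Liao, L. Wang, Y. Shen. Convergence of denoising diffusion probabilistic models: A Rényi divergence perspective. arXiv:2610.24984, 2026.
- C. Lu, J. Chen, C. Li, Q. Wang, J. Zhu. Implicit normalizing flows. ICLR, 2021.
- O. Mangoubi, N. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. NeurIPS, 2022.
- A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? NeurIPS, 2022.
- A. Wibisono. Proximal Langevin algorithm: Rapid convergence under isoperimetry. arXiv:1911.01469, 2019.
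- Z. Zhao, C. Shi, Y. Chen, Q. Ni. Off-support geometry of few-step diffusion and flow matching. arXiv:2612.43481, 2026.

## A Additional Derivations

### A.1 Proof of Proposition 1

Put $M_k=\lambda_km$, so that $M_T=M$. The explicit update is
$$y_k=y_{k-1}+(M_k-M_{k-1})\tanh(M_{k-1}y_{k-1}).$$
The map $y_0\mapsto y_j$ is an odd increasing diffeomorphism. Its derivative is largest at zero, where it equals
$$\prod_{k\le j}\big(1+M_{k-1}(M_k-M_{k-1})\big).$$
We also have $\sum_{k\le j}M_{k-1}(M_k-M_{k-1})\le M_j^2/2$.

*(a)* Let $\varrho=(4R/\sigma)^{1/T}>1$ and $\bar\lambda_k=\max\{\lambda_k,1/(4R)\}$. Some $j$ has $\bar\lambda_j\ge\varrho\bar\lambda_{j-1}$, and then $\bar\lambda_j=\lambda_j$. Choose $m=1/(4\bar\lambda_{j-1})\le R$. This gives $M_{j-1}\le1/4$ and $M_j\ge\varrho/4$.

If $|y_0|\le1$, then $|y_{j-1}|\le e^{1/32}\le2$ and $|y_j|\le2+M_j/2$. The later steps move by at most $M-M_j$ in total. Hence, with probability at least $2/3$, $y_T$ lies in
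$$E=\{|y|\le M-(\varrho/8-2)\}.$$
The Gaussian tail bound gives $p_T(E)\le\exp(-\frac12(\varrho/8-2)_+^2)$. Conclude with $\mathrm{KL}(q_T\|p_T)\ge q_T(E)\log(1/p_T(E))-\log2$.

*(b)* We have $p_T(0)=(2\pi)^{-1/2}e^{-M^2/2}$. By the AM–GM inequality, $q_T(0)\ge(2\pi)^{-1/2}(1+x)^{-T}$ with $x=M^2/(2T)$. Both densities are continuous, so
$$D_\infty\ge T\big(x-\log(1+x)\big)\ge\frac{Tx^2}{2(1+x)}=\frac{M^4}{8T+4M^2}.$$

*(c)* By Cauchy–Schwarz, $\hat\pi((-\infty,0])\in[1/4,3/4]$. The $m/(2\Gamma)$-neighborhood of the preimage of this half-line maps into $(-\infty,m/2]$. Gaussian isoperimetry therefore gives $\hat\pi((0,m/2])\ge c'\min\{1,m/\Gamma\}$ for an absolute $c'>0$. On the other hand,
$$\hat\pi((0,m/2])\le\sqrt{(1+\chi^2)\,\pi_\sigma((0,m/2])}\le2e^{-M^2/16}.$$
For large $M$, these two bounds give the claim. ∎

### A.2 Proof of Corollary 1

Put $b=G/\alpha$. The density of $\mu_s$ is proportional to $e^{Q^\star(s,\tanh x)/\alpha}\prod_i\operatorname{sech}^2x_i$. Its logarithm is $\ell$-Lipschitz with $\ell=2\sqrt d(1+b)$. Take $\sigma=\varepsilon/(4\ell\sqrt d)$. Gaussian concentration gives
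$$\frac{\mu_s*\mathcal N(0,\sigma^2I)}{\mu_s}\le\mathbb Ee^{\ell\sigma|Z|}\le e^{\ell\sigma\sqrt d+\ell^2\sigma^2/2}\le e^{\varepsilon/2}.$$

Next we bound the variance. Let $f$ be the conditional density of one action coordinate given the others. Its logarithm is $b$-Lipschitz on $(-1,1)$, so for every $a$,
$$1\ge f(a)\int_0^1e^{-bt}dt\ge\frac{f(a)}{1+b}.$$
Since $\int_{-1}^1\operatorname{artanh}^2a\,da<2$, we obtain $V\le2d(1+b)$.

It follows that $6V/(\varepsilon\sigma^2)\le768\,(d(1+b)/\varepsilon)^3$. Thus (7) holds at accuracy $\varepsilon/2$ with $L=\frac32\log(10d(1+b)/\varepsilon)$ and the stated $T$. Translation and $\tanh$ preserve density ratios, which proves the pointwise bound.

Multiplying the ratios along a trajectory proves the bound on events. By the soft Bellman equation, the reward at $(s,a)$ minus $\alpha\log\hat\pi(a\mid s)$ equals
$$\mathcal V^\star(s)-\gamma\,\mathbb E[\mathcal V^\star(s')\mid s,a]-\alpha\log\frac{\hat\pi(a\mid s)}{\pi^\star(a\mid s)}.$$
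Take expectations and sum with discounting. The bounded value terms telescope to $J(\pi^\star)$, and the last term costs at most $\alpha\varepsilon/(1-\gamma)$. ∎

### A.3 Proof of Theorem 3

Let $s=2V/d$. Take the product of $d$ copies of the density proportional to $|x|^{-1/2}e^{-x^2/(2s)}$. Each coordinate has variance $s/2$. The scheme factorizes, so we work in one coordinate. Put $n_k=s\lambda_k^2$ and $b_k=n_k/(1+n_k)$.

*Uniqueness.* We have $C_k(y)=b_k\mathsf v(\sqrt{b_k}\,y)$, where $\mathsf v(c)$ is the variance of the density proportional to $|x|^{-1/2}e^{-(x-c)^2/2}$. The function $\mathsf v$ is continuous and tends to $1$ as $|c|\to\infty$, so $C_*=\sup\mathsf v$ is finite and at least $1$. Set $h_0=1/(2C_*)$. Since $\theta\le h$, we get $A_k\ge1/2$. Each $H_k$ is therefore an odd diffeomorphism, and $q_T$ is continuous.

*The ratio at zero.* Gamma integrals give $C_k(0)=b_k/2$ and $u_k(0)=\frac14\log(1+n_k)$. By (10),
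$$\log\frac{q_T(0)}{p_T(0)}=\frac h2+\sum_{k=1}^T\log\Big(1-\frac{\theta b_k}2\Big)+\frac14\log(1+n_T).$$
Define
$$\ell_k=\tfrac12\log\frac{1+n_k}{1+n_{k-1}},\qquad\Delta_k=\arctan\sqrt{n_k}-\arctan\sqrt{n_{k-1}}.$$
Then
$$1-\theta b_k=\frac{1+\sqrt{n_kn_{k-1}}}{1+n_k}=e^{-\ell_k}\cos\Delta_k,$$
and so $1-\theta b_k/2\ge\frac12(1+e^{-\ell_k})\cos\Delta_k$. Since $\frac14\log(1+n_T)\ge\frac12\sum_k\ell_k$,
$$\log\frac{q_T(0)}{p_T(0)}\ge\sum_k\log\cosh\frac{\ell_k}2+\frac h2+\sum_k\log\cos\Delta_k .$$

We have $0\le\Delta_k\le h/2\le1/4$ and $\sum_k\Delta_k\le\pi/2$. Hence $-\sum_k\log\cos\Delta_k\le0.6\sum_k\Delta_k^2\le h/2$.

Also $\ell_k\le1/2$, and $\log\cosh x\ge0.49x^2$ on $[0,1/4]$. By Cauchy–Schwarz, the log-ratio is at least $0.49(\sum_k\ell_k)^2/(4T)$.

Finally, $n_0\le1$ gives $\sum_k\ell_k\ge\frac12\log(V/(d\sigma^2))\ge0$. Add the $d$ coordinates and use $0.49/16>1/33$. ∎

### A.4 Proof of Theorem 4

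Let $\rho_k(y)=\operatorname{dist}(y,\lambda_k\operatorname{supp}\mu)$. Then
$$\rho_k^2\le\mathbb E_y|Z|^2=|g_k|^2+\operatorname{tr}C_k\le2u_k. \tag{15}$$
Along a trajectory, functions with index $k$ are evaluated at $y_k$.

*(a)* Keeping only the nearest atom in (1) gives $u_k\le\frac12\rho_k^2+\log(1/w)$.

The first minimizer exists because $u_1$ grows quadratically. It satisfies $g_1=z$, which is (3) with $\theta_1=1$, and it satisfies $C_1\preceq I$. Thus $\rho_1^2\le|z|^2+d$.

For $k\ge2$, write $y_{k-1}=\lambda_{k-1}x+e$, where $x$ is an atom and $|e|=\rho_{k-1}$. Testing $\Psi_k$ at $\lambda_kx+e$ gives
$$2\Psi_k(y_k)\le r_k\rho_{k-1}^2+2\log(1/w).$$
On the other hand, (15) and $\theta_kC_k\preceq I$ give
$$2\Psi_k(y_k)=2u_k+(r_k-1)|g_k|^2\ge r_k\big(|g_k|^2+(1-\theta_k)\operatorname{tr}C_k\big)\ge r_k(\rho_k^2-d).$$
Combining these and iterating,
$$\rho_T^2\le|z|^2+Td+2(T-1)\log(1/w).$$
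Formula (10) holds on any grid, and $\det A_k\le1$. Hence $q_T(y_T)\le q_0(z)$, and
$$\log\frac{q_T(y_T)}{p_T(y_T)}\le u_T-\tfrac12|z|^2\le T\Big(\frac d2+\log\frac1w\Big).$$

*(b)* For $1\le n\le T$, put $\hat u_n=-\log((2\pi)^{d/2}q_n(y_n))$ and $\mathcal K_n=\mathrm{KL}(q_n\|p_n)=\mathbb E[u_n-\hat u_n]$. By (10), almost surely,
$$\hat u_n=\tfrac12|z|^2-\sum_{k\le n}\log\det A_k\ge\tfrac12|z|^2+\theta\sum_{k\le n}\operatorname{tr}C_k .$$
Inequality (9) does not depend on the base law. Summing it, and using (15) for the left side, gives
$$u_n+\tfrac{r-1}2\rho_n^2\le F_n\le\tfrac r2|z|^2+\tfrac12\lambda_1^2V+\kappa\theta\sum_{k\le n}\operatorname{tr}C_k .$$
Since $(\kappa-r)\theta=(r-1)^2/2$, these two displays imply
$$u_n-\hat u_n\le(r-1)\big(\hat u_n-\tfrac12\rho_n^2\big)+\tfrac12\lambda_1^2V+\tfrac{(r-1)^2}2\sum_{k\le n}\operatorname{tr}C_k. \tag{16}$$

We have $\mathbb Ee^{\hat u_n-\rho_n^2/2}\le(2\pi)^{-d/2}\int e^{-\rho_n^2/2}\le K$. By Jensen's inequality, the first term on the right of (16) has mean at most $(r-1)\log K$. Stability gives $\operatorname{tr}C_k\le d/\theta$, so $\mathcal K=\max_n\mathcal K_n$ is finite.

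To bound the traces, let $s_i$ be the atoms of $\lambda_kX$ and $w_i$ their weights. Let $\varphi_i$ be the density of $\mathcal N(s_i,I)$, and let $\nu_i=w_i\varphi_i/p_k$. Then
$$\operatorname{tr}C_k=\tfrac12\sum_{i,j}\nu_i\nu_j|s_i-s_j|^2,\qquad p_k\nu_i\nu_j\le\sqrt{w_iw_j\varphi_i\varphi_j}.$$
Jensen's inequality and $\int\sqrt{\varphi_i\varphi_j}=e^{-|s_i-s_j|^2/8}$ give
$$\int p_k\,e^{\operatorname{tr}C_k/4}\le\sum_{i,j}\sqrt{w_iw_j}\le K.$$
The Donsker–Varadhan inequality now gives $\mathbb E\operatorname{tr}C_k(y_k)\le4(\mathcal K+\log K)$. Taking expectations in (16),
$$\mathcal K\le(r-1)\log K+\tfrac12\lambda_1^2V+2T(r-1)^2(\mathcal K+\log K).$$
Here $h\le1/8$, so $r-1\le1.07h$ and $2T(r-1)^2\le2.3L^2/T\le1/2$. Rearranging proves the claim. ∎

## B Analysis of the Finite-Tolerance Solver

We prove Theorem 2. Note that $r<2$, $\kappa<3$, $B\ge7$ and $\beta\le1/64$.

**Regularity at bounded energy.** By (2), $\sqrt{2u_k}$ is $1$-Lipschitz. Within distance $1$ of $\{u_k\le B\}$, we therefore have
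$$u_k\le2B,\qquad|g_k|\le2\sqrt B,\qquad\|\nabla^2u_k\|\le4B,\qquad|\nabla\Phi_k|\le\Lambda.$$
Markov's inequality gives $\mathbb P_y(|Z|^2/2>u_k+t)\le e^{-t}$. In the same region, it follows that $(\mathbb E_y|Z|^4)^{1/2}\le2u_k+4\le5B$.

The derivative of $C_k$ in a unit direction is, up to sign, a third central moment of $Z$. Its norm is thus at most $8(5B)^{3/2}\le\Lambda$. So $A_k$ and $\Phi_k$ are $\Lambda$-Lipschitz on every unit ball centered in $\{u_k\le B\}$.

**Induction hypotheses.** We show that
$$F_k(y_k)\le B-5d(T-k)\ \text{ surely},\qquad q_k\le(2\pi)^{-d/2}e^{c_k'-F_k}\ \text{ everywhere},$$
where $c'_k=c_k+\omega/2+32kd\beta$.

Both hold at $k=0$, because the conditioning event has probability at least $1-\omega/4\ge e^{-\omega/2}$. Assume they hold at $k-1$.

**Termination.** For $k\ge2$, the oracle is accurate at $y_{k-1}$, since $u_{k-1}\le F_{k-1}$. The computed predictor is therefore within $\eta$ of $\tilde y_k$. Step 1 of Theorem 1 gives $u_k(\tilde y_k)\le\Psi_k(\tilde y_k)\le F_{k-1}(y_{k-1})$. By the regularity bounds, the initial value of $\Psi_k$ is at most
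$$F_{k-1}(y_{k-1})+\Lambda\eta\le F_{k-1}(y_{k-1})+\beta\le B.$$
For $k=1$ the predictor is exact and the same bound holds. As long as $\Psi_k$ decreases, $u_k\le\Psi_k\le B$, so (14) applies at every iterate.

Put $e=H_k(y)-y_{k-1}$. By (4), this is the gradient of $\theta\Psi_k$, whose Hessian is $A_k\preceq I$. Also $|e-\hat e|\le\eta$. A move in line 3 changes $\theta\Psi_k$ by at most
$$-e\cdot\hat e+\tfrac12|\hat e|^2\le-\tfrac14|\hat e|^2\le-4\eta^2 .$$
In line 4, put $s=\beta/\Lambda$. There $|e|\le5\eta=\beta^3s/2$ and $n^\top A_kn\le-\beta$. The change is at most
$$\tfrac12\beta^3s^2-\tfrac12\beta s^2+\tfrac16\Lambda s^3\le-\tfrac14\beta s^2\le-4\eta^2 .$$
Since $0\le\theta\Psi_k\le B$, there are at most $B/(4\eta^2)$ moves. This gives the stated number of calls.

The last iterate $\bar y$, before dithering, satisfies
$$|e(\bar y)|\le\tfrac12\beta^2\tau,\qquad A_k(\bar y)\succeq-3\beta I,\qquad\Psi_k(\bar y)\le F_{k-1}(y_{k-1})+\beta.$$

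**Energy after dithering.** By (4),
$$\Psi_k=u_k+\tfrac{r-1}2|g_k-e/\theta|^2\ge\Phi_k-r|g_k||e|.$$
At $\bar y$ we have $r|g_k||e|\le\beta^2$. Since $\Lambda\tau=\beta^2$, every $y$ with $|y-\bar y|\le\tau$ satisfies
$$\Phi_k(y)\le F_{k-1}(y_{k-1})+2\beta,\qquad A_k(y)\succeq-4\beta I. \tag{17}$$
In particular,
$$F_k(y)\le F_{k-1}(y_{k-1})+2\beta+3d(1+4\beta)\le F_{k-1}(y_{k-1})+5d.$$
This proves the first hypothesis at $k$.

**Density after dithering.** Let $\mathbb B$ be the unit ball. Then
$$q_k(y)=\frac{\mathbb P(|\bar y-y|\le\tau)}{\operatorname{vol}(\tau\mathbb B)}.$$
Fix $y$ with $q_k(y)>0$, and let $A=A_k(y)$. By (17), its eigenvalues $b_i$ lie in $[-4\beta,1]$.

On the event $|\bar y-y|\le\tau$, we have $y_{k-1}=H_k(\bar y)-e(\bar y)$. The Taylor remainder of $H_k$ about $y$ is at most $\Lambda\tau^2/2=\beta^2\tau/2$. Therefore
$$y_{k-1}\in H_k(y)+\tau\,(A\mathbb B+\beta^2\mathbb B).$$
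The support function of $A\mathbb B+\beta^2\mathbb B$ at a unit vector $n$ is
$$|An|+\beta^2\le\sqrt{(1+\beta^2)(|An|^2+\beta^2)}.$$
This set therefore lies in an ellipsoid with semi-axes
$$\sqrt{(1+\beta^2)(b_i^2+\beta^2)}\le|b_i|+2\beta\le b_i+10\beta .$$

On the same event, (17) and the induction hypothesis bound $q_{k-1}(y_{k-1})$ by $(2\pi)^{-d/2}e^{c'_{k-1}-\Phi_k(y)+2\beta}$. Multiply by the volume of the ellipsoid, and apply (11) to the positive numbers $b_i+10\beta$:
$$(2\pi)^{d/2}q_k(y)\le e^{c'_{k-1}-\Phi_k(y)+2\beta}\prod_i(b_i+10\beta)\le e^{c'_{k-1}+d\delta+32d\beta-F_k(y)}.$$
This proves the second hypothesis at $k$. Finally, $c'_T=\varepsilon_T+\omega$ and $F_T\ge u_T$, so $q_T\le e^{\varepsilon_T+\omega}p_T$. ∎
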